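# Disagreement Between Generalizing Scores Provably Causes Memorization in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Hsieh and He explain generalization in diffusion models through *eikonal scores*, each of which projects onto a smooth manifold through the $N$ training points. We ask what happens when a sampler uses several such scores, by averaging them or by switching between them. We prove that it can memorize, although none of its scores does so alone, and we determine when. For data on a $k$-dimensional $C^\beta$ manifold with $\beta\ge4$, the critical sampling time is $N^{2(\beta-1)/k}$. Well before that time, no combination of eikonal scores memorizes. Well after it, a combination of minimax-optimal scores can send almost every sample to a training point. Moreover, *any* two scores whose tangent planes disagree at the scale of the minimax error copy a constant fraction of the time. With Langevin noise of amplitude $\sigma$, memorization remains possible exactly when $\sigma\ll N^{-\beta/k}$, up to logarithms.

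## 1 Introduction

A model that has learned a smooth manifold through its training points has no evident way to copy them, since its sampler projects onto a set of positive dimension. Shen, Hsieh and He (2026), hereafter SHH, build a theory of generalization on this picture. Their scores have the form $-\nabla\eta/t$, where $\eta$ is smooth, vanishes on the training set, and solves the eikonal equation $|\nabla\eta|^2=2\eta$.

The data do not determine $\eta$ uniquely, and a sampler need not consult a single $\eta$. Scores are fitted at many noise levels, and separately trained models are sometimes averaged. This raises a question:

> *If **every** score that a sampler uses generalizes, must the **sampler** generalize?*

The answer is no. A sampler that is pulled toward several manifolds drifts to where they agree, and they all agree at the training points.

**Sampling time.** We measure the length $T$ of a run in relaxation times of the score. For the probability-flow ODE from noise level $t_0$ to $\tau$, this is $T=\frac12\log(t_0/\tau)$. For DDIM with a fixed ratio between noise levels, it is proportional to the number of steps.

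**Theorem 1 (Main; informal).** *Let the data lie on a $k$-dimensional $C^\beta$ submanifold of $\mathbb R^D$, with $\beta\ge4$, and put $T^\star=N^{2(\beta-1)/k}$.*

1. *If $T\ll T^\star$, no sampler that averages or switches among eikonal scores memorizes. Coverage also persists until time $T^\star$, up to logarithms.*
2. *If $T\gg T^\star$, an average of minimax-optimal eikonal scores can copy a training point with probability close to one. If $D\ge2k$, two scores suffice, averaged or alternated.*
3. *With injected noise $\sigma$, copying is possible if and only if also $\sigma\ll N^{-\beta/k}$, up to logarithms.*

Generalization therefore precedes memorization along the *sampling* trajectory, with no change in the trained models.

**Intuition and technical highlights.** Two manifolds through points of spacing $h$ can differ by $h^\beta$ in position and by $h^{\beta-1}$ in angle. Projecting from one to the other moves a point sideways by the product $h^{2\beta-1}$. Reaching a training point then takes $h^{-2(\beta-1)}$ steps.

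Both directions need more than this heuristic. Curvature terms and the score error itself are much larger than the effect in question. We show that the eikonal equation cancels them, in the velocity and in its derivative.

**Our approach.** We first show that an averaged score moves samples by an exact damped descent on the disagreement of its members (Proposition 2). Sharp estimates for eikonal potentials then give the positive result (Theorem 4). For the converse we prove a general capture criterion (Theorem 5), verify it for posterior ensembles (Proposition 7), and construct a pair that captures almost all mass (Theorem 8). Theorem 9 completes the picture with noise.

### Literature Review

**Sampling as projection.** Permenter and Yuan (2024) analyze DDIM as descent on a squared distance. SHH bound the tangential drift of their sampler by $\tilde O(N^{-\beta/(4k)})$ at $T=O(\log N)$. Theorem 4 gives $\tilde O(N^{-(\beta-1)/k}+TN^{-(2\beta-1)/k})$ for all $T$ and all time-dependent mixtures. Chen and Slepčev (2026) learn a projection onto a manifold through the data, and observe that a single such map cannot purely memorize. Zhou, Zhang and Wright (2026) prove finite-resolution coverage for stopped ascent on one fixed landscape.

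**Memorization and ensembles.** Bonnaire et al. (2025) separate generalization from memorization in *training* time. Training points are observed as attractors of autoencoders (Radhakrishnan et al., 2020), and of diffusion models whose ordinary samples are novel (Verma et al., 2026; López Amado et al., 2026). There the attractor belongs to one trained model. Here no individual score has an isolated attractor. Razafindralambo et al. (2026) study score averaging. Biggs et al. (2024) average models trained on separate shards to prevent memorization, whereas our models share their training set.

**Tools.** Local convergence of alternating and averaged projections, at a rate set by the angle, is classical (Lewis and Malick, 2008; Lewis, Luke and Malick, 2009; Andersson and Carlsson, 2013). Those results concern fixed sets. Our angles vanish as $N\to\infty$, and we need basins much larger than the angle, as well as a converse for all schedules. We also borrow persistent excitation from adaptive control (Morgan and Narendra, 1977) and the scattered-zeros method (Narcowich, Ward and Wendland, 2005).

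## 2 Preliminaries and problem setup

**Data.** Let $\mathcal M\subset\mathbb R^D$ be a compact connected $k$-dimensional $C^\beta$ submanifold without boundary, with integer $\beta\ge4$ and reach at least $\zeta$. The sample $Y_N=\{y_1,\dots,y_N\}$ is i.i.d. from $\mu_{\rm data}$, whose density on $\mathcal M$ lies between two positive constants. Up to logarithms, the minimax errors are $N^{-\beta/k}$ for $\mathcal M$ and $N^{-(\beta-1)/k}$ for its tangent planes (Aamari and Levrard, 2019).

Write $d(x)=\operatorname{dist}(x,\mathcal M)$, $\mathcal T_s=\{d<s\}$ and $\eta^\star=d^2/2$. Let $\pi$ be the nearest-point projection and $n(x)=\nabla\eta^\star(x)=x-\pi(x)$. For $y\in\mathcal M$, the normal and tangent projectors are $Q_y=\nabla^2\eta^\star(y)$ and $P_y=I-Q_y$.

**Eikonal potentials.** Let $\mathcal E$ be the set of $\eta\in C^\beta(\mathcal T_{\zeta/4})$ satisfying

$$|\nabla\eta|^2=2\eta,\qquad \eta(y_i)=0,\qquad \operatorname{rank}\nabla^2\eta(y_i)=D-k,\qquad \|\nabla^j\eta\|\le L$$

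for all $i\le N$ and $1\le j\le\beta$. The constant $L$ is sufficiently large in terms of $\mathcal M$, so that $\eta^\star\in\mathcal E$. This is the class of SHH, restricted to a tube and without their non-escape and angle conditions.

**Schedules and samplers.** A *schedule* is a measurable family $(\eta_\ell)_{\ell\ge0}$ in the convex hull of $\mathcal E$. It may depend on $Y_N$, but not on the sampler's randomness. The sampler is

$$dX_\ell=-\nabla\eta_\ell(X_\ell)\,d\ell+\sigma\,dW_\ell,\qquad U_\ell:=\pi(X_\ell).\tag{1}$$

This includes three standard procedures.

- With $\sigma=0$ and $\ell=\frac12\log(t_0/t)$, it is the probability-flow ODE.
- With $\sigma=\sqrt{2t}$, it is Langevin dynamics at noise level $t$.
- For $\eta\in\mathcal E$, the noiseless flow is exactly $x\mapsto x-(1-e^{-\ell})\nabla\eta(x)$, by (A.1) below. So DDIM with one member of $\mathcal E$ per step is a case of (1), with no discretization error.

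A schedule is *balanced* between $\eta_1$ and $\eta_2$ if it equals $\lambda_\ell\eta_1+(1-\lambda_\ell)\eta_2$, where $\lambda_\ell\in[0,1]$ and $\int_\ell^{\ell+1}\lambda_s\,ds\in[\frac14,\frac34]$ for all $\ell$. The plain average is balanced. So is alternation in DDIM with $t_{j+1}=t_j/e$.

Fix $r=\min\{\zeta/40,1/(8L)\}$. Given $Y_N$, the point $X_0$ lies in $\mathcal T_r$ and has density between two positive constants there. One example is the smoothed empirical law at a fixed noise level, conditioned on $\mathcal T_r$. Then $U_0$ has density bounded above and below on $\mathcal M$. We stop (1) if it leaves $\mathcal T_{2r}$.

**Scales.** Put $\delta_N=N^{-1/k}$, $h_N=C_0(\log N/N)^{1/k}$ and $T^\star=\delta_N^{2-2\beta}$. Let $\mathcal G$ be the event that $Y_N$ is an $h_N$-net of $\mathcal M$ and that every $\delta_N$-ball contains at most $C\log N$ samples. For large $C_0$, Chernoff and union bounds give $\mathbb P(\mathcal G)\ge1-1/N$.

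Call $y\in\mathcal M$ *$h$-filled* if every point of $\mathcal M\cap B(y,K_0h)$ is within $h$ of $Y_N$, where $K_0$ is fixed in Lemma 3. Covering this set by boundedly many balls of radius $h/2$ shows that, for fixed $y$ or for $y=y_i$,

$$\mathbb P(y\text{ is not }K\delta_N\text{-filled})\le Ce^{-cK^k}.\tag{2}$$

Throughout, $N$ is large. Unless indicated otherwise, constants depend only on $k,D,\beta,\zeta,L$ and the density bounds. In Theorem 8 they may also depend on $\mathcal M$.

## 3 Memorization via Disagreement of Coarse Scores

Every $\eta$ in the convex hull of $\mathcal E$ satisfies $|\nabla\eta(x)|\le C|x-y_i|$. Extend its score by zero off the tube. Its denoising loss at each training point is then $O(1/t)$, so all scores below meet the coarse-optimality bound of SHH.

### 3.1 An averaged score descends the disagreement

**Proposition 2.** *Let $\sigma=0$ and use the constant schedule $\eta=\sum_j\lambda_j\eta_j$, a convex combination with $\eta_j\in\mathcal E$ and $\lambda_j>0$.*

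*(a) The eikonal defect $V=\eta-\frac12|\nabla\eta|^2$ satisfies*

$$V=\tfrac12\sum_j\lambda_j|\nabla\eta_j-\nabla\eta|^2,\qquad \ddot X_\ell+\dot X_\ell=-\nabla V(X_\ell).$$

*(b) On $\mathcal G$, unless all $\eta_j$ coincide on $\mathcal T_r$, some nonempty open $O\subset\mathcal M$ has $\mathbb P(U_T\in O\mid Y_N)\to0$ as $T\to\infty$.*

The sampler is thus a damped particle whose potential is half the variance of the ensemble. Every training point is a global minimum. By (b), *every* nontrivial average eventually loses coverage.

### 3.2 Coverage persists until the critical time

**Key intuition: tangential motion is quadratic in the error.** For $\eta\in\mathcal E$ let $\phi=\eta-\eta^\star$. Differentiating the eikonal equation gives $(I-\nabla^2\eta)\nabla\eta=0$. Since $D\pi=I-\nabla^2\eta^\star$, the noiseless velocity of $U_\ell$ is

$$b:=-D\pi\,\nabla\eta=-\nabla^2\phi\,\nabla\eta.\tag{3}$$

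Near $\mathcal M$, both factors are small.

**Lemma 3.** *There are $K_0,C_1\ge1$ and $h_0>0$ with the following property. Let $y$ be $h$-filled with $h\le h_0$, let $\eta\in\mathcal E$, and let $x\in\mathcal T_{2r}$ satisfy $|\pi(x)-y|\le h$. Then:*

*(i) $\|\nabla^j\phi(x)\|\le C_1h^{\beta-j}$ for $0\le j\le\beta$.*

*(ii) If $d(x)\le2h^2$, then $\|\nabla^j\phi(x)\|\le C_1h^{\beta+1-j}$ for $j=1,2,3$.*

*(iii) $|b(x)|\le C_1h^{\beta-1}(d(x)+h^\beta)$.*

These bounds pass to convex combinations, because $\phi$ and $-D\pi\nabla\eta$ are affine in $\eta$.

**Theorem 4 (Generalization before $T^\star$).** *Let $\sigma=0$ and $h=h_N$. On $\mathcal G$, for every schedule and every $T$:*

*(a) $d(X_T)\le re^{-T/2}+Ch^\beta$ and $|U_T-U_0|\le C(h^{\beta-1}+Th^{2\beta-1})$.*

*(b) The density of $U_T$ with respect to $\mu_{\rm data}$ lies between $\exp(\pm C(1+Th^{2\beta-2}))$.*

*Moreover:*

*(c) If $T=o(T^\star)$, then for any sequence of schedules and every $\epsilon>0$,*

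$$\limsup_{N\to\infty}\mathbb P\big(\operatorname{dist}(X_T,Y_N)\le\epsilon\delta_N\big)\le C\epsilon^k.$$

For $C\log N\le T\le h^{2-2\beta}$, the output therefore $(Ch^\beta,\delta,c)$-covers $\mu_{\rm data}$ in the sense of SHH, for every $\delta>0$. The bound in (c) has the same order as for a fresh data point.

### 3.3 Disagreement turns training points into attractors

**Key intuition: the angle sets the basin.** The Hessian $\nabla^2\eta(y_i)$ projects onto the learned normal space. An average of such projectors is positive definite as soon as the learned tangent planes share no direction.

**Theorem 5 (Capture).** *Let $\sigma=0$, let $y\in Y_N$ be $h$-filled with $h$ sufficiently small, and let $h\le\kappa\le1$. Suppose the schedule satisfies*

$$\int_\ell^{\ell+1}\nabla^2\eta_s(y)\,ds\succeq\kappa h^{2\beta-2}I\qquad\text{for all }\ell\ge0.$$

*Then every $X_0\in\mathcal T_r$ with $|U_0-y|\le c\kappa h$ obeys*

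$$|X_T-y|\le C\kappa h\exp(-\kappa h^{2\beta-2}T/8)\qquad\text{for }T\ge4\beta\log(1/h).$$

Say that $\eta_1,\eta_2\in\mathcal E$ *$(q,\theta)$-disagree* if, for at least $qN$ indices $i$, all principal angles between $\ker\nabla^2\eta_1(y_i)$ and $\ker\nabla^2\eta_2(y_i)$ are at least $\theta N^{-(\beta-1)/k}$.

**Corollary 6.** *For $q,\theta,\epsilon>0$ there is $c'>0$ such that, with probability at least $1-\epsilon$ over $Y_N$, the following holds. Under every balanced schedule between any pair that $(q,\theta)$-disagrees, the noiseless sampler converges to a training point with probability at least $c'$, at rate $e^{-c'T/T^\star}$.*

This amount of disagreement can arise from exact Bayesian uncertainty.

**Proposition 7 (Posterior ensembles).** *Let $D\ge2k+1$. There are $q,\theta>0$ and, for each $N$, a prior on $(\mathcal M,\mu_{\rm data})$ satisfying the standing assumptions with uniform constants, with the following property. The potentials of two independent posterior draws of $\mathcal M$ lie in $\mathcal E$, and they $(q,\theta)$-disagree with probability tending to one.*

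### 3.4 Almost complete memorization and the noise threshold

**Theorem 8 (Memorization after $T^\star$).** *Let $D\ge2k$ and $\epsilon>0$. There are manifolds $\mathcal M_\pm\supset Y_N$, within Hausdorff distance $N^{-\beta/k}$ of $\mathcal M$, such that $\eta_\pm=\frac12\operatorname{dist}^2(\cdot,\mathcal M_\pm)\in\mathcal E$ and every balanced schedule between them satisfies the following.*

*(a) If $\sigma=0$, then with probability at least $1-\epsilon$ over the data and the sampler,*

$$\operatorname{dist}(X_T,Y_N)\le C_\epsilon\delta_N\,e^{-c_\epsilon T/T^\star}\qquad\text{for all }T\ge T^\star.$$

*(b) Fix $A>0$ and let $\sigma\le N^{-\beta/k}/\log N$. The same holds for $T^\star\le T\le N^A$, with the additional term $C_{\epsilon,A}\,\sigma\sqrt{T^\star\log N}$.*

*For any $D>k$, both conclusions hold for a plain average of $2k$ such potentials.*

Theorems 4(c) and 8(a) locate the threshold at $T^\star$ with no logarithmic gap. Used alone, either of $\eta_\pm$ moves $U_\ell$ by only $O(h_N^{\beta-1})$ over all time when $\sigma=0$. This follows from the exact flow formula and Lemma 3(i).

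**Theorem 9 (Both conditions are necessary).** *Let $T\le N^A$ and $\sigma\le\delta_N^2$. Suppose that*

$$T\le T^\star/(\log N)^{2\beta+4}\qquad\text{or}\qquad\sigma\ge N^{-\beta/k}(\log N)^{2\beta+4}.$$

*Then $\mathbb P(\operatorname{dist}(X_T,Y_N)\le\delta_N/\log^3N)\to0$ for any sequence of schedules.*

By Theorem 8, this event can have probability $1-\epsilon$ once $T\ge T^\star\log N$ and $\sigma\le N^{-\beta/k}/\log^4N$. By Lemma D.1, the noise needed to prevent copying costs only logarithmic factors in distance to $\mathcal M$.

## 4 Conclusion

Generalization by eikonal scores is not preserved by averaging or switching. It survives for a sampling time of order $N^{2(\beta-1)/k}$, and in general no longer. This is consistent with SHH, whose sampler stops at $T=O(\log N)$. For the ODE, the threshold corresponds to polynomially many steps but a superpolynomially small cutoff $\tau$. Langevin dynamics reaches it at a polynomially small noise level.

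**Open directions.**

1. **Trained networks.** Our theorems concern a function class. We have not shown that independently trained networks satisfy the hypothesis of Corollary 6.
2. **Soft constraints.** The average of $\eta_\pm$ has eikonal defect $\tilde O(N^{-2(\beta-1)/k})$ on $\mathcal T_{2r}$ and still memorizes. How does the safe sampling time depend on a penalty that enforces the equation approximately?
3. **Constants and low regularity.** We have not tracked the dependence on $D$ or treated $\beta<4$.

# Appendix

## A Proof of Lemma 3

The first lemma is standard for squared distances (Ambrosio and Mantegazza, 1998). We derive it from the equation alone.

**Lemma A.1.** *Let $\eta\in C^3$ solve the eikonal equation on an open set containing the segments involved.*

*(a) The function $\sqrt{2\eta}$ is 1-Lipschitz along segments. The point $w=x-\nabla\eta(x)$ is a zero of $\eta$, and $\nabla^2\eta(w)\nabla\eta(x)=\nabla\eta(x)$.*

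*(b) At any zero $w$, the matrix $Q=\nabla^2\eta(w)$ is an orthogonal projector, and $S=\nabla^3\eta(w)$ satisfies $S[v,v,v]=3S[Qv,v,v]$.*

*(c) For $z\in\operatorname{range}Q$, we have $\nabla\eta(w+z)=z$ and $\nabla^2\eta(w+z)=Q+I-(I+S[z])^{-1}$.*

*Proof.* Where $\eta>0$ we have $|\nabla\sqrt{2\eta}|=1$. Since $\nabla^2\eta\nabla\eta=\nabla\eta$, the flow $\dot x=\nabla\eta(x)$ multiplies the gradient by $e^\ell$. Hence

$$\nabla\eta\big(x+s\nabla\eta(x)\big)=(1+s)\nabla\eta(x),\qquad s\ge-1.\tag{A.1}$$

Evaluating and differentiating at $s=-1$ gives (a). Comparing quadratic and cubic Taylor terms of the equation at $w$ gives (b).

For (c), take $x=w+\epsilon z$ and $1+s=1/\epsilon$ in (A.1), and let $\epsilon\to0$. This gives the gradient formula. Differentiating $\nabla^2\eta\nabla\eta=\nabla\eta$ now shows that $H(s)=\nabla^2\eta(w+sz)$ solves $sH'=H-H^2$. By uniqueness, $H$ is diagonal on $(0,1]$ in an eigenbasis of $H(1)$. Each entry is either $1$ or $s\lambda/(1+s\lambda)$. The conditions $H(0)=Q$ and $H'(0)=S[z]$ identify the entries. ∎

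**Lemma A.2 (Scattered zeros).** *For each $m$ and each dimension there is $K_1\ge1$ with the following property. If $f\in C^m(B(x,2K_1h))$ has a zero within $h$ of every point of $B(x,K_1h)$, then $\|\nabla^jf(x)\|\le Ch^{m-j}\sup\|\nabla^mf\|$ for $0\le j\le m$.*

*Proof.* Let $p$ be the Taylor polynomial of degree $m-1$ at $x$, and let $\|p\|$ be its supremum norm on $B(x,K_1h)$. At zeros of $f$ we have $|p|\le E:=(2K_1h)^m\sup\|\nabla^mf\|$. Norm equivalence and scaling give $|\nabla p|\le C'\|p\|/(K_1h)$ on the larger ball, with $C'\ge1$ independent of $K_1$. Hence $\|p\|\le E+C'\|p\|/K_1$. Take $K_1=2C'$ and use norm equivalence again. ∎

**Step 1: proof of (i).** We prove it on the larger range $|\pi(x)-y|\le2h$, by showing that $\phi$ has many zeros in the ambient tube.

Let $x'\in\mathcal T_{3r}$ satisfy $|\pi(x')-y|\le K_0h/2$. Choose $y_i$ within $h$ of $\pi(x')$, and put $Q'=\nabla^2\eta(y_i)$. The map $\nabla\eta|_{\mathcal M}$ vanishes on $Y_N$. For large $K_0$, Lemma A.2 with $m=2$ applies to it in a graph chart at $y_i$ and gives $\|Q'P_{y_i}\|\le Ch$. The projectors $Q'$ and $Q_{y_i}$ have equal rank, so $\|Q'-Q_{y_i}\|\le Ch$.

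Put $z=Q_{y_i}n(x')$ and $z'=Q'n(x')$. Both $y_i+z$ and $y_i+z'$ are within $Ch$ of $x'$. By Lemma A.1,

$$\eta(y_i+z)\le\tfrac12|z|^2=\eta^\star(y_i+z),\qquad \eta(y_i+z')=\tfrac12|z'|^2\ge\eta^\star(y_i+z').$$

So $\phi$ has a zero within $Ch$ of $x'$, with $C$ independent of $K_0$. For $K_0$ large, Lemma A.2 in $\mathbb R^D$ with $m=\beta$ gives (i).

**Step 2: proof of (ii) on $\mathcal M$.** Let $w\in\mathcal M$ with $|w-y|\le h$. Put $w'=w-\nabla\eta(w)$, $Q=Q_w$ and $Q'=\nabla^2\eta(w')$. By (i), $|w'-w|\le Ch^{\beta-1}$ and $\|Q'-Q\|\le Ch^{\beta-2}$. In particular the two projectors have equal rank.

For a unit vector $e\in\operatorname{range}Q'$, let $x_e=w'+re$. It is within $Ch^{\beta-2}$ of $w+rQe$, so Step 1 applies at $x_e$. Since $\nabla\eta(x_e)=re$, we obtain

$$n(x_e)=re+O(h^{\beta-1}),\qquad\pi(x_e)=w+O(h^{\beta-1}).$$

The vector $n(x_e)$ is normal at $\pi(x_e)$, so $|P_we|\le Ch^{\beta-1}$. Thus $\|Q'-Q\|\le Ch^{\beta-1}$, which proves the case $j=2$.

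For $j=1$, write $\nabla\eta(w)=\varrho e$ with $\varrho\ge0$ and $e$ as above. Then $\eta(x_e)=r^2/2$, while $\eta^\star(x_e)\le(r-\varrho)^2/2$. Hence $r\varrho/2\le\phi(x_e)\le Ch^\beta$.

For $j=3$, let $S'=\nabla^3\eta(w')$ and $S=\nabla^3\eta^\star(w)$. By (i),

$$\nabla^2\eta(w'+re)-\nabla^2\eta^\star(w+rQe)=O(h^{\beta-2}).$$

Lemma A.1(c) turns this into $S'[e]-S[Qe]=O(h^{\beta-2})$. Lemma A.1(b) and polarization give $\|S'-S\|\le Ch^{\beta-2}$. Finally, $\|\nabla^3\eta(w)-S'\|\le L|w-w'|$.

**Step 3: off the manifold.** Integrating (i) along a normal segment of length at most $2h^2$ completes (ii). The same integration gives, for every $x$ in the lemma,

$$|\nabla\phi(x)|\le|\nabla\phi(\pi(x))|+C_1h^{\beta-2}d(x)\le C_1\big(h^\beta+h^{\beta-2}d(x)\big).\tag{A.2}$$

For (iii), put $w=\pi(x)$ and $x'=x-\nabla\eta(x)=w-\nabla\phi(x)$. Then $\|\nabla^2\eta(x')-Q_w\|\le Ch^{\beta-1}$ by (i) and (ii). Since $D\pi(x)Q_w=0$, Lemma A.1(a) gives

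$$b(x)=-D\pi(x)\big(\nabla^2\eta(x')-Q_w\big)\nabla\eta(x).$$

Conclude using $|\nabla\eta(x)|\le2d(x)+Ch^\beta$. ∎

## B Proofs of Theorem 4 and Proposition 2

Write $\phi_\ell=\eta_\ell-\eta^\star$, $b_\ell=-D\pi\nabla\eta_\ell$ and $d_\ell=d(X_\ell)$.

### B.1 Proof of Theorem 4

**Step 1: displacement.** As long as $U_\ell$ is within $h$ of an $h$-filled point, (A.2) and Lemma 3 give, almost everywhere,

$$\dot d_\ell\le-\tfrac12d_\ell+|\nabla\phi_\ell(U_\ell)|\le-\tfrac12d_\ell+Ch^\beta,\qquad|\dot U_\ell|\le Ch^{\beta-1}(d_\ell+h^\beta).\tag{B.1}$$

On $\mathcal G$ every point is $h_N$-filled, and integration gives (a). It also shows that $\mathcal T_r$ and $\mathcal T_{2r}$ are invariant.

For (c), by (2) and the density bound, $U_0$ is $K\delta_N$-filled with probability at least $1-Ce^{-cK^k}$. In that case apply (B.1) with $h=K\delta_N$ until $U_\ell$ leaves $B(U_0,h)$. The displacement is $o(\delta_N)$, so it does not leave by time $T$. Now use

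$$\operatorname{dist}(U_T,Y_N)\le2\operatorname{dist}(X_T,Y_N),\qquad\mathbb P\big(\operatorname{dist}(U_0,Y_N)\le3\epsilon\delta_N\big)\le C\epsilon^k,\tag{B.2}$$

and let $N\to\infty$, then $K\to\infty$.

**Step 2: distortion.** Fix $|z|<2r$. For $y\in\mathcal M$, let $F_\ell(y)$ be the value of $U_\ell$ when $X_0=y+z$. Differentiate $X_\ell$ in a unit tangent direction at $y$, obtaining $v_\ell$. Split it as

$$v_\ell=p_\ell+q_\ell,\qquad p_\ell=D\pi(X_\ell)v_\ell,\qquad q_\ell=\nabla^2\eta^\star(X_\ell)v_\ell.$$

Here $p_\ell$ is the corresponding derivative of $F_\ell$, and $|q_0|\le2Lr\le\frac14$. We have

$$\dot p=Db_\ell\,v,\qquad\dot q=-q-\nabla^2\phi_\ell\,v-\dot p.$$

Since $b_\ell=-D\pi\nabla\phi_\ell$, Lemma 3(i) gives $\|Db_\ell\|+\|\nabla^2\phi_\ell\|\le Ch^{\beta-2}$. Up to time $\ell_0=4\beta\log(1/h)$, it follows that $\frac12\le|p|\le2$ and $|q|\le\frac14$.

After $\ell_0$ we have $d_\ell\le Ch^\beta$. Put $\vartheta=h^{\beta-1}$. For each member of the convex combination, differentiating (3) gives

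$$Db\,v=-\nabla^3\phi[v]\,\nabla\eta-\nabla^2\phi\,(q+\nabla^2\phi\,v).$$

Lemma 3(ii) and averaging yield

$$|\dot p|\le C\vartheta^2|p|+C\vartheta|q|,\qquad\tfrac{d}{d\ell}|q|\le-|q|+C\vartheta(|p|+|q|).$$

The ratio $\varsigma=|q|/|p|$ therefore obeys $\dot\varsigma\le-\varsigma/2+C\vartheta$ while $\varsigma\le1$. Hence $\varsigma_\ell\le\frac12e^{-(\ell-\ell_0)/2}+C\vartheta$. Integrating the bound on $|\dot p|/|p|$ gives

$$\big|\log|p_T|\big|\le C(1+T\vartheta^2).$$

**Step 3: densities.** The map $F_T$ is thus a local diffeomorphism of the compact connected manifold $\mathcal M$, hence a covering. It is homotopic to the identity, so it has one sheet. Its Jacobian lies between $\exp(\pm C(1+T\vartheta^2))$.

Let $\nu_s$ be the law of $Y+Z$, with $Y$ uniform on $\mathcal M$ and $Z$ independent and uniform on $B(0,s)$. Conditioning on $Z$ proves (b) for the initial laws $\nu_r$ and $\nu_{2r}$. The density of $\nu_s$ at $x$ is proportional to $\operatorname{vol}(\mathcal M\cap B(x,s))$. So the law of $X_0$ lies between $c\nu_r$ and $C\nu_{2r}$, and (b) follows. ∎

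### B.2 Proof of Proposition 2

The variance formula follows from $2\eta=\sum_j\lambda_j|\nabla\eta_j|^2$. Also $\ddot X=\nabla^2\eta\nabla\eta$ and $\nabla V=\nabla\eta-\nabla^2\eta\nabla\eta$. This proves (a).

For (b), Lemma 3(i) shows that $\eta$ and each $\eta_j$ are strongly convex on every normal disc of radius $r$, with interior minimizers. The minimizer $m(y)$ of $\eta$ on the disc at $y$ is $C^1$ in $y$ by the implicit function theorem. It is the only possible critical point of $\eta$ on that disc.

Suppose every $m(y)$ is critical. Then $\eta\circ m$ is constant and equals $\eta(y_1)=0$. Each $\eta_j\ge0$ therefore has zero set exactly $m(\mathcal M)$ in $\mathcal T_r$. For $x\in\mathcal T_r$, the point $x-\nabla\eta_i(x)$ is then a zero of $\eta_j$, and Lemma A.1(a) gives $\eta_j(x)\le\eta_i(x)$. So all members coincide.

Otherwise, $|\nabla\eta|$ is bounded below on the discs over some nonempty open $O\subset\mathcal M$. Along each trajectory, $|\nabla\eta(X_\ell)|^2$ is integrable and Lipschitz in $\ell$, so it tends to zero. Hence $U_\ell\notin O$ eventually, and dominated convergence finishes the proof. ∎

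## C Capture by training points

### C.1 Linearization in flattened coordinates

Fix $y\in Y_N$ and write $Q=Q_y$, $P=P_y$. For $\vartheta\in(0,1]$ define

$$\Xi(x)=P(\pi(x)-y)+Qn(x),\qquad\|v\|_\vartheta=|Qv|+\vartheta|v|.$$

Bounded curvature gives $|Pn(x)|\le C|x-y||n(x)|$ and $\Xi(x)=x-y+O(|x-y|^2)$. Let $H_\ell=\nabla^2\eta_\ell(y)$, and let $\Phi(\ell,s)$ be the propagator of $\dot v=-H_\ell v$. Put $\xi_\ell=\Xi(X_\ell)$ and

$$Z_\ell=\int_0^\ell\Phi(\ell,s)\Big(\sigma D\Xi(X_s)\,dW_s+\tfrac{\sigma^2}{2}\Delta\Xi(X_s)\,ds\Big).$$

**Lemma C.1.** *Let $\kappa\in(0,1]$ and $\rho\le c_1\kappa$, with $c_1$ sufficiently small. Let $\Omega\subset B(y,\rho)$ be convex and contain $y$. Suppose that every member of $\mathcal E$ used by the schedule satisfies*

$$\|\nabla^2\phi(y)\|\le\vartheta,\qquad\sup_\Omega\|\nabla^2\phi-\nabla^2\phi(y)\|\le\rho\vartheta,$$

*and that $\int_\ell^{\ell+1}H_s\,ds\succeq\kappa\vartheta^2I$ for all $\ell$. Put $\omega=\kappa\vartheta^2/4$ and $t=\ell-s\ge0$. Then*

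$$\|\Phi(\ell,s)\|\le\min\{1,2e^{-\omega t}\},\qquad\|\Phi(\ell,s)v\|_\vartheta\le e^{-t}|Qv|+C\vartheta e^{-\omega t}|v|.\tag{C.1}$$

*Moreover, as long as $X$ has stayed in $\Omega$,*

$$\|\xi_\ell-\Phi(\ell,0)\xi_0\|_\vartheta\le C\frac\rho\kappa e^{-\omega\ell/2}\|\xi_0\|_\vartheta+C\sup_{s\le\ell}\|Z_s\|_\vartheta.\tag{C.2}$$

*Proof.* **Step 1: the linear system.** We have $0\preceq H_\ell\preceq I$ and $\|H_\ell-Q\|\le\vartheta$. For a solution $v$, put $E=\int_\ell^{\ell+1}v_s^\top H_sv_s\,ds$. Then $|v_{\ell+1}|^2=|v_\ell|^2-2E$, and $|v_s-v_\ell|\le\sqrt E$ on this interval. Consequently

$$\sqrt\kappa\,\vartheta|v_\ell|\le\Big(\int_\ell^{\ell+1}|H_s^{1/2}v_\ell|^2ds\Big)^{1/2}\le2\sqrt E.$$

This gives the first bound in (C.1). The second follows because $\partial_\ell(Q\Phi)=-Q\Phi-Q(H_\ell-Q)\Phi$ implies

$$|Q\Phi(\ell,s)v|\le e^{-t}|Qv|+\vartheta\int_s^\ell e^{-(\ell-s')}|\Phi(s',s)v|\,ds'.\tag{C.3}$$

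Likewise, $\partial_s(\Phi Q)=\Phi Q+\Phi(H_s-Q)Q$ gives $\|\Phi Q\|\le e^{-t}+C\vartheta e^{-\omega t}$. Insert this in (C.3) for the vector $Qv$, and use (C.1) for $Pv$. We obtain

$$\|\Phi(\ell,s)v\|_\vartheta\le C\big(e^{-t/2}+\vartheta^2e^{-\omega t}\big)\big(|Qv|+|Pv|/\vartheta\big).\tag{C.4}$$

**Step 2: the nonlinear terms.** Fix a member $\eta$ and $x\in\Omega$. Put $\xi=\Xi(x)$, $m=\|\xi\|_\vartheta$, $Q'=\nabla^2\eta(y)$ and $\Gamma=Q'-Q$. Then $n(x)=Q\xi+O(\rho m)$. Since $\nabla\phi(y)=0$, also $\nabla\phi(x)=\Gamma\xi+O(\rho m)$. Hence

$$\nabla\eta(x)=Q'\xi+O(\rho m),\qquad|Q'\xi|\le m.$$

By (3) and the identity $\Gamma Q'=PQ'$,

$$b(x)=-PQ'\xi+O(\rho\vartheta m).$$

The noiseless velocity of $\xi$ is $Pb-Q(\nabla\eta+b)$. After averaging over members, it equals $-H_\ell\xi+e_\ell$, where

$$|Qe_\ell|+|Pe_\ell|/\vartheta\le C\rho\|\xi\|_\vartheta.$$

**Step 3: absorption.** Itô's and Duhamel's formulas give

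$$\xi_\ell=\Phi(\ell,0)\xi_0+Z_\ell+\int_0^\ell\Phi(\ell,s)e_s\,ds.$$

On a finite interval before the exit from $\Omega$, put

$$w(\ell)=e^{-\omega\ell/2}\|\xi_0\|_\vartheta+\sup\|Z\|_\vartheta,\qquad M=\sup\|\xi_\ell\|_\vartheta/w(\ell).$$

The kernel in (C.4), multiplied by $e^{\omega t/2}$, has integral at most $C/\kappa$. So the integral term has norm at most $C(\rho/\kappa)Mw(\ell)$. With (C.1), this gives $M\le C+C(\rho/\kappa)M$. For small $c_1$ we get $M\le2C$, and (C.2) follows. ∎

### C.2 Proof of Theorem 5

We use Lemma C.1 with $\vartheta=C_1h^{\beta-1}$, with $\kappa/C_1^2$ in place of $\kappa$, and with $\rho=c_2\kappa$ for a small $c_2$. Let

$$R=\rho h,\qquad\Omega=\{x:|x-y|\le R,\ |Q(x-y)|\le h^2\}.$$

Points of $\Omega$ have $d\le2h^2$ and $|\pi(x)-y|\le h$, so Lemma 3(ii) verifies the hypotheses.

Let $R_0=c_3R$ with $c_3$ small, and suppose $|U_0-y|\le R_0/2$. By (B.1), $U_\ell$ moves at most $Ch^{\beta-1}$ before time $\ell_0=4\beta\log(1/h)$. This is less than $R_0/2$, because $R_0\ge ch^2$ and $\beta\ge4$. During that period $|\nabla\phi_\ell(U_\ell)|\le\vartheta R_0$. So (B.1) gives $d_{\ell_0}\le3\vartheta R_0$, and $\|\xi_{\ell_0}\|_\vartheta\le5\vartheta R_0$.

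Apply Lemma C.1 from time $\ell_0$. Until the exit from $\Omega$,

$$|X_\ell-y|\le CR_0e^{-\omega(\ell-\ell_0)/2}\le R/2.$$

Also $|Q(X_\ell-y)|\le d_\ell+CR^2<h^2$. So there is no exit. Finally, $\omega=\kappa h^{2\beta-2}/4$ and $\omega\ell_0\le1$. ∎

### C.3 Proof of Corollary 6

Call $y_i$ *typical* if it is $K\delta_N$-filled and at least $\delta_N/K$ from all other samples. It fails to be typical with probability at most $C(e^{-cK^k}+K^{-k})$. By Markov's inequality, for large $K=K(q,\epsilon)$, at most $qN/2$ points are atypical with probability at least $1-\epsilon$.

If two subspaces have smallest principal angle $\alpha$, the projectors onto their orthogonal complements sum to at least $(1-\cos\alpha)I\succeq\alpha^2I/3$. Theorem 5 therefore applies at $qN/2$ typical points, with

$$h=K\delta_N,\qquad\kappa=\min\{\theta^2K^{2-2\beta}/12,\ K^{-2}/3\}.$$

Their capture balls are disjoint, and each has probability at least $c(q,\theta,\epsilon)/N$ under the law of $U_0$. ∎

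### C.4 Proof of Proposition 7

Let $\mathcal M_0\subset\mathbb R^{k+1}$ be a smooth closed connected hypersurface containing a flat unit cube. Split the cube into $m^k$ cells with centers $u_j$, where $m=\lfloor N^{1/k}\rfloor$. Take a smooth $\chi$ supported in $(-\frac12,\frac12)^k$ and equal to one near $[-\frac14,\frac14]^k$. Define $f:\mathcal M_0\to\mathbb R^k$ to be zero off the cube, and on it

$$f(u)=m^{-\beta}\sum_j\chi(v_j)(g_j+G_jv_j),\qquad v_j=m(u-u_j).$$

All entries of $g_j\in\mathbb R^k$ and $G_j\in\mathbb R^{k\times k}$ are independent and uniform on $[-1,1]$. Let $\mathcal M$ be the graph of $f$, and let $\mu_{\rm data}$ be the lift of the uniform law on $\mathcal M_0$.

These graphs are bounded in $C^\beta$ and tend uniformly to $\mathcal M_0$ in $C^2$. So the standing assumptions hold uniformly. Posterior draws contain $Y_N$ and hence give members of $\mathcal E$.

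Call a cell *simple* if it contains exactly one base point and that point has $|v_j|_\infty\le\frac14$. The expected number of simple cells is of order $N$. By bounded differences, there are at least $cN$ of them with probability tending to one.

Condition on the base points. The true coefficients and the two posterior draws are then independent across cells. In a simple cell one observes only $g+Gv$, and $|g+Gv|_\infty\le\frac12$ with probability at least $c$. In that case the posterior of $G$ is uniform on a subset of $[-1,1]^{k\times k}$ that contains $[-\frac1k,\frac1k]^{k\times k}$. So two draws satisfy $\sigma_{\min}(G-G')\ge1/k$ with probability at least $c$.

The two tangent planes are the graphs of $m^{1-\beta}G$ and $m^{1-\beta}G'$, so all their principal angles are then at least $cm^{1-\beta}$. Hoeffding's inequality finishes the proof. ∎

## D Proofs of Theorems 8 and 9

### D.1 Normal and tangential control with noise

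In this section $h=h_N$. Itô's formula gives

$$dU_\ell=\big(b_\ell+\tfrac{\sigma^2}2\Delta\pi\big)(X_\ell)\,d\ell+\sigma D\pi(X_\ell)\,dW_\ell.\tag{D.1}$$

We use the exponential martingale inequality: a continuous scalar martingale starting at zero, with quadratic variation at most $v$, satisfies $\mathbb P(\sup|M|\ge x)\le2e^{-x^2/(2v)}$.

**Lemma D.1.** *Fix $A$ and let $\sigma\le\delta_N^2$. On $\mathcal G$, with probability at least $1-1/N$,*

$$d_\ell\le re^{-\ell/2}+C_A\big(h^\beta+\sigma\sqrt{\log N}\big)\qquad\text{for all }\ell\le N^A.$$

*On this event, the norm of the drift in (D.1), integrated over any subinterval of length $T'$, is at most*

$$C_A\big(h^{\beta-1}+T'h^{2\beta-1}+T'h^{\beta-1}\sigma\sqrt{\log N}+T'\sigma^2\big).\tag{D.2}$$

*Proof.* Work up to the exit from $\mathcal T_{2r}$, and let $Z'_\ell=\sigma\int_0^\ell e^{-(\ell-s)}\nabla^2\eta^\star(X_s)\,dW_s$. Apply the martingale inequality to $Z'_j$ at each integer $j$, and to $\sigma\int_j^\ell e^{s-j}\nabla^2\eta^\star\,dW_s$ on $[j,j+1]$. A union bound gives $\sup|Z'|\le C_A\sigma\sqrt{\log N}$ with the stated probability.

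By (A.2), the drift of $n(X_\ell)$ is $-n+O(h^\beta+h^{\beta-2}|n|+\sigma^2)$. Hence

$$\tfrac d{d\ell}|n-Z'|\le-\tfrac12|n-Z'|+C(h^\beta+\sigma^2+|Z'|).$$

This gives the bound on $d_\ell$ and rules out an exit. Lemma 3(iii) then gives (D.2). ∎

### D.2 Proof of Theorem 8

**Step 1: most starting points are deep inside a Voronoi cell.** Put $R=K\delta_N$ and $\gamma=\epsilon'\delta_N$. Let $r_1(u)\le r_2(u)$ be the two smallest distances from $u\in\mathcal M$ to $Y_N$. Uniformly in $u$, we have $\operatorname{vol}(\mathcal M\cap B(u,s))=c_ks^k(1+O(s))$. A union bound over pairs of samples therefore gives

$$\mathbb P\big(r_1>R\text{ or }r_2-r_1<12\gamma\big)\le e^{-cK^k}+CK^{2k-1}\epsilon'+o(1).$$

By the density bound, the same holds for $u=U_0$, up to a constant. Choose $K$ large and then $\epsilon'$ small, so that this probability is at most $\epsilon/2$. Work on the complementary event and on $\mathcal G$, and let $y_i$ be nearest to $U_0$.

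Let $V_j^s$ be the convex set of points at depth at least $s$ in the ambient Voronoi cell of $y_j$. Both $U_0$ and $y_i$ have depth at least $(r_2-r_1)/2$. Thus $[y_i,U_0]\subset V_i^{6\gamma}$.

**Step 2: the two manifolds.** Mollify the indicator of $V_j^{2\gamma}\cap B(y_j,3R)$ at radius $\gamma$ to obtain $\chi_j$. These functions have disjoint supports. Since $D\ge2k$, there is a linear map $J_j$ that vanishes on the normal space at $y_j$ and sends the tangent space isometrically into it. Define

$$g(x)=a\sum_j\chi_j(x)J_j(x-y_j),\qquad a=c\gamma^\beta/R,\qquad\mathcal M_\pm=(\mathrm{id}\pm g)(\mathcal M).$$

For small $c$ we have $\|\nabla^jg\|\le\gamma^{\beta-j}$ for $0\le j\le\beta$. Also $g$ vanishes on $Y_N$, and $a^2=c_\epsilon/T^\star$.

The maps $\mathrm{id}\pm g$ tend to the identity in $C^2$. The reach is lower semicontinuous under such deformations (Federer, 1959, Theorem 4.19), so $\mathcal M_\pm$ has reach at least $3\zeta/4$. Its $C^\beta$ charts have bounds depending only on $\mathcal M$. Hence $\eta_\pm\in\mathcal E$ for sufficiently large $L$. Since $\eta_\pm\to\eta^\star$ in $C^2$, they also satisfy the two further conditions of SHH whenever $\eta^\star$ does so with a fixed margin.

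**Step 3: hypotheses of Lemma C.1.** Write $y=y_i$, $J=J_i$ and

$$\Omega=V_i^{5\gamma}\cap B(y,2R)\cap\{|Q(x-y)|\le\gamma/4\}.$$

This convex set contains the $\gamma/8$-neighborhood of $[y,U_0]$, because $|Q(U_0-y)|\le CR^2$.

Let $\Lambda_\pm(x)=x\pm aJ(x-y)$. For $x\in\Omega$, the maps $\mathrm{id}\pm g$ and $\Lambda_\pm$ agree on $B(x,\gamma)$, and both move points of $\mathcal M$ by $o(\gamma)$. So $\mathcal M_\pm$ and $\Lambda_\pm\mathcal M$ coincide in $B(x,\gamma/2)$. As $d(x)\le\gamma/4+CR^2$, their distance functions coincide near $x$.

By the implicit function theorem, the projection onto $\Lambda\mathcal M$ is jointly $C^{\beta-1}$ in $x$ and in the affine map $\Lambda$ near the identity. Since $\beta\ge4$, it follows that $\|\nabla^3(\eta_\pm-\eta^\star)\|\le Ca$ on $\Omega$.

Let $Q_\pm=\nabla^2\eta_\pm(y)$. For each unit tangent vector $e$, the plane $\operatorname{span}(e,Je)$ is invariant under $Q_\pm$, which acts there as the projector onto $Je\mp ae$. On this plane,

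$$Q_++Q_-=\frac2{1+a^2}\operatorname{diag}(a^2,1).$$

On the remaining normal directions, both projectors are the identity. Thus $\|Q_\pm-Q\|\le a$, and a balanced schedule has $\int_\ell^{\ell+1}H_s\,ds\succeq a^2I/4$. Lemma C.1 applies with $\vartheta=a$, $\kappa=\frac14$ and $\rho=CR$.

**Step 4: the trajectory follows the segment.** Let $\ell_0=4\beta\log(1/h)$. By (D.1) and Lemma D.1, with probability $1-o(1)$,

$$X_{\ell_0}=U_0+o(\delta_N),\qquad\|\xi_{\ell_0}\|_a\le Ch^\beta.$$

Apply Lemma C.1 from time $\ell_0$, and abbreviate $\Phi=\Phi(\ell,\ell_0)$.

By (C.1), the norm of $\Phi(\ell,s)$ from $|\cdot|$ to $\|\cdot\|_a$ has $L^2(ds)$ norm at most $C$ and $L^1(ds)$ norm at most $C/a$. Also $\|\Phi(\ell,s)v\|_a\le C\|v\|_a$. Apply the martingale inequality at each integer time $j$, and to $\sigma\int_j^\ell\Phi(s,j)^{-1}D\Xi\,dW_s$ on $[j,j+1]$. With probability $1-o(1)$, this gives

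$$\sup_{\ell\le N^A}\|Z_\ell\|_a\le C_A\big(\sigma\sqrt{\log N}+\sigma^2/a\big)\le C_A'\,\sigma\sqrt{\log N}.$$

If $\sigma=0$, then $Z=0$ for all time. By (C.2), until the exit from $\Omega$,

$$|\xi_\ell-\Phi\xi_{\ell_0}|\le\frac{CRh^\beta}{a}e^{-\omega(\ell-\ell_0)/2}+\frac{C_A\sigma\sqrt{\log N}}a.\tag{D.3}$$

Both coefficients on the right are $o(\delta_N)$.

Put $p=P\xi_{\ell_0}=U_0-y+o(\delta_N)$, so that $\Phi\xi_{\ell_0}=\Phi p+o(\delta_N)$. The vector $\Phi p$ stays in $\operatorname{span}(p,Jp)$. Its norm is nonincreasing, and its normal part is at most $Ca|p|$ by (C.1). If its tangent part ever vanishes, its norm is at most $Ca|p|$ from then on. So it always lies within $Ca|p|$ of the segment $[0,p]$.

Therefore $X_\ell$ stays within $o(\delta_N)$ of $[y,U_0]$ and cannot leave $\Omega$. Combining (D.3) with $\|\Phi\|\le2e^{-\omega(\ell-\ell_0)}$ and $\omega=a^2/16$ proves (a) and (b).

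**Step 5: arbitrary codimension.** At each sample choose a unit normal $\nu$ and an orthonormal tangent basis $e_1,\dots,e_k$. Carry out Step 2 with each $J=\nu e_j^\top$, and average the resulting $2k$ potentials. The Hessian at $y$ is

$$H=Q+\frac{a^2}{1+a^2}\big(P/k-\nu\nu^\top\big).$$

Lemma C.1 applies with $\kappa=1/(2k)$. Since $H$ is scalar on the tangent space, $\Phi p\in[0,p]$, and Step 4 goes through with $\omega=a^2/(8k)$. ∎

### D.3 Proof of Theorem 9

Work on $\mathcal G$. Put

$$\lambda=\delta_N/\log N,\qquad\varrho=\delta_N/\log^3N,\qquad T'=\min\{T,\lambda^2/\sigma^2\}.$$

Under either hypothesis, $T'\le T^\star/(\log N)^{2\beta+4}$ and $\sigma\sqrt{T'}\le\lambda$. Since $h\le C\delta_N\log N$, every term of (D.2) is $o(\varrho)$. By Doob's inequality, the martingale in (D.1) has oscillation $O_{\mathbb P}(\lambda)$ on $[T-T',T]$.

If $T'=T$, then $|U_T-U_0|=o_{\mathbb P}(\delta_N)$, and (B.2) gives the claim.

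Otherwise $\sigma^2T'=\lambda^2$. Put $u=U_{T-T'}$. With probability tending to one, throughout the window,

$$\|D\pi(X_\ell)-P_u\|\le C(e^{-\ell/2}+\delta_N).$$

Replacing $D\pi(X_\ell)$ by $P_u$ in (D.1) therefore changes the martingale by one whose quadratic variation is at most $C\sigma^2(1+T'\delta_N^2)\le C\delta_N^4$ on that event. Hence

$$U_T=u+G+o_{\mathbb P}(\varrho),$$

where $G\sim\mathcal N(0,\lambda^2P_u)$ conditionally on the data and the past.

We have $|G|\le\delta_N/2$ with probability tending to one. The ball $B(u,\delta_N)$ contains at most $C\log N$ training points. Each is within $3\varrho$ of $u+G$ with probability at most $C(\varrho/\lambda)^k$. Their total contribution is $O((\log N)^{1-2k})$, which tends to zero. The first inequality in (B.2) transfers this from $U_T$ to $X_T$. ∎
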